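# The limits of cut re-use in Benders' decomposition for discrete subproblems: A locality theorem for linear cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benders' methods for programs with a binary first stage and integer recourse store their cuts as linear functions of the first-stage decision, so that a cut found for one subproblem can be imposed on the others. In this paper, we determine how far such a cut can carry. Suppose that the stages are linked by $m$ inequalities with technology columns $a_1,\dots,a_n\in[-1,1]^m$, and that relaxed recourse solutions can be rounded without bias while moving these rows by at most $\rho$. Take any linear cut that is valid at all binary first-stage points. We prove that the decisions at which it removes a relaxed solution with slack $\varepsilon$ are covered by $n$ weighted Hamming balls of radius $O(m^4\log^2(2mn/\varepsilon)+\rho)$. The weights in each ball are the distances of the numbers $\theta a_i$ from the integers, for a single multiplier vector $\theta$. For every technology matrix, a suitably chosen recourse problem shows that this description is correct up to a rescaling of the radius and of $\varepsilon$. The proof rests on a new rounding theorem for 0-1 systems. For fixed $m$ and $\rho$, inverse polynomial $\varepsilon$, and independent technology entries of bounded density, with high probability no cut acts at more than $2^{O(\sqrt n\log n)}$ decisions. We deduce limits on what re-use can save, and exhibit a random two-scenario problem that requires $2^{n-O(\sqrt n\log n)}$ scenario-wise linear cuts.

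**Key words:** Stochastic programming; Mixed-integer programming; Benders' decomposition; Cut re-use; Gomory cuts; Subset sums

## 1. Introduction

The decomposition method of Benders (1962) owes much of its efficiency to the fact that a cut computed at one decision is informative at many others. Whether this feature survives when the subproblems are discrete is a basic question for stochastic programs with integer recourse. With a binary first stage and $S$ scenarios of probabilities $p_s$, these programs take the form

$$\text{minimize }\ cx+\sum_{s=1}^S p_sQ_s(x)\quad\text{subject to }\ x\in X\cap\{0,1\}^n, \tag{1a}$$

$$Q_s(x)=\min\{d^sy: A^sx+D^sy\ge b^s,\ y\in Y_s\}, \tag{1b}$$

where the compact sets $Y_s$ carry the integrality restrictions. We call the inequalities in (1b) the *linking rows*, and assume that $Q_s$ is finite at every binary point.

The integer L-shaped method of Laporte and Louveaux (1993) solves (1) with cuts that, in their basic form, are informative at one decision only. Sherali and Fraticelli (2002) proposed instead to solve the subproblems by RLT or lift-and-project cuts (Sherali and Adams, 1990; Balas et al., 1993) that are generated as linear functions of $x$. Such cuts remain valid when $x$ changes, which offers the prospect of spreading the cost of convexification over many subproblems. Linear dependence on $x$ also underlies the disjunctive cuts of Sen and Higle (2005), the parametric Gomory cuts of Gade et al. (2014), and the Lagrangian cuts of Zou et al. (2019) and Chen and Luedtke (2022). Re-use across related problems has recently been studied by Kothari and Luedtke (2024) and Kelley et al. (2025).

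The finite convergence proofs for these decomposition methods do not say at how many decisions a given cut is of any use. Other complexity results address different questions. Jeroslow (1975) and Kaibel and Weltge (2015) bound the number of inequalities needed to describe particular 0-1 sets, and Sheshadri (2026) bounds the length of Lovász–Schrijver derivations for particular hard problems. Dey et al. (2026) analyze dual decomposition on random packing problems and ask for an average-case analysis of Benders-type methods. We are not aware of an earlier description of the reach of a cut that applies to arbitrary technology matrices and to all ways of deriving the cut.

Our purpose is to give such a description. Write $\|\tau\|$ for the distance from $\tau$ to the nearest integer, and $a_1,\dots,a_n$ for the technology columns. Each vector $\theta$ of row multipliers defines a weighted Hamming distance

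$$d_\theta(x,\bar x)=\sum_{i=1}^n\|\theta a_i\|\,|x_i-\bar x_i|. \tag{2}$$

A mixed-integer cut in the manner of Gomory (1960), read from the row aggregated by $\theta$, fades away at constant distance in $d_\theta$. Our main result, Theorem 2, shows that *no valid linear cut reaches much further*. If the number of linking rows and the rounding error of the recourse are bounded, the decisions at which a cut has depth $\varepsilon$ are covered by $n$ balls of this type, of radius $O(\log^2(2n/\varepsilon))$. The rank of the cut, the size of its coefficients, and the effort spent in finding it are immaterial.

Two restrictions should be noted. The radius grows polynomially with the number of linking rows, so the theorem is informative when these rows are few in comparison with $n$. Also, as in Sherali and Fraticelli (2002), cuts are required to be valid without the help of the constraints $x\in X$.

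In Section 2, we treat the simple case of cuts that remain valid for a continuous first stage. Section 3 proves the rounding theorem needed for cuts that exploit the integrality of $x$. Section 4 derives the main result and its converse, and evaluates the bound for random data. Section 5 draws the consequences for Benders' decomposition, and Section 6 concludes the paper.

## 2. Locality of cuts that are valid for a continuous first stage

We fix one scenario and drop its index. Let $A$ have $m$ rows, scaled so that its entries lie in $[-1,1]$. Let $e$ denote a vector of ones, and $|\cdot|_1$ and $|\cdot|_\infty$ the usual norms. Define

$$F=\{(x,y): Ax+Dy\ge b,\ x\in\{0,1\}^n,\ y\in Y\}, \tag{3a}$$

$$Z=\operatorname{conv}\{(x,y): Ax+Dy\ge b,\ x\in[0,1]^n,\ y\in Y\}, \tag{3b}$$

$$R=\{(x,y): Ax+Dy\ge b,\ x\in[0,1]^n,\ y\in \operatorname{conv}Y\}. \tag{3c}$$

Thus $F\subseteq Z\subseteq R$, where $Z$ is the hull used by Sherali and Fraticelli. We call $R$ the *base relaxation*. It already includes every inequality that is valid for $Y$ alone.

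We say that the recourse has *granularity* $\rho$ if every $\bar y\in\operatorname{conv}Y$ is the mean of a finitely supported random vector $y\in Y$ satisfying $|D(y-\bar y)|_\infty\le\rho$.

REMARK 1. The $\ell_\infty$ diameter of $DY$ is always a granularity. If $Y$ is a product of integer ranges and real intervals, and the entries of $D$ are at most $\delta$ in absolute value, then $\rho=m\delta$ works for any number of recourse variables. To see this, fix the continuous variables and confine the others to a unit cell containing $\bar y$. The vertices of the slice $Dy=D\bar y$ of this cell have at most $m$ fractional coordinates. Write $\bar y$ as a mean of these vertices, and round their fractional coordinates without bias.

A cut $\phi x+\alpha y\ge\beta$ is *valid* if it holds on $F$. For $\varepsilon\ge0$, it is *$\varepsilon$-active* at a binary point $x$ if some $y\in\operatorname{conv}Y$ satisfies

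$$Ax+Dy\ge b+\varepsilon e\quad\text{and}\quad \phi x+\alpha y<\beta. \tag{4}$$

A cut that is not $0$-active at $x$ is redundant in the subproblem for $x$. A Benders' optimality cut $Q(x)\ge\beta-\phi x$ is the special case $\alpha=d$.

We start from an averaging step in the spirit of the midpoint arguments of Jeroslow (1975) and Kaibel and Weltge (2015). Suppose that a cut is $\varepsilon$-active at every point of a nonempty set $V\subseteq\{0,1\}^n$. Choose a witness to (4) for each point, and let $(z,\bar y)$ be the average of these pairs. Then $(z,\bar y)$ also satisfies (4), with $\bar y\in\operatorname{conv}Y$. Let $\bar x$ be a binary point nearest to $z$, which we call the *majority point* of $V$. Then

$$w_i\equiv\min\{z_i,1-z_i\}=\frac1{|V|}\sum_{x\in V}|x_i-\bar x_i|. \tag{5}$$

We will also use the zonotope $P$ and its support function $h$, given by

$$P=\{Au:|u_i|\le w_i\ \forall i\},\qquad h(\theta)=\sum_iw_i|\theta a_i|. \tag{6}$$

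PROPOSITION 1. *Suppose that a cut holds on $Z$ and is $0$-active on a nonempty set $V$ with majority point $\bar x$. Then for some $\theta$ with $|\theta|_1=1$, the average of $\sum_i|\theta a_i|\,|x_i-\bar x_i|$ over $V$ is less than $2\rho$.*

*Proof.* By (5), this average equals $h(\theta)$. If the assertion fails, then $P\supseteq[-2\rho,2\rho]^m$. Round $\bar y$ to a random $y\in Y$ as in the definition of granularity. For each outcome, choose $u$ with $|u_i|\le w_i/2$ and $Au=-D(y-\bar y)$. Since $A\,\mathbb Eu=0$, the point $x=z+u-\mathbb Eu\in[0,1]^n$ satisfies $Ax+Dy=Az+D\bar y\ge b$. The mean of $(x,y)$ is $(z,\bar y)$, which therefore lies in $Z$. This contradicts (4). □

EXAMPLE 1. Consider the row $y-\sum_ix_i\ge1/2$ with $y\in\{0,\dots,n+1\}$, so that $\rho=1$. By Proposition 1, a cut that holds on $Z$ has more than half of its active points within Hamming distance three of one point. Hence it is active at only $O(n^3)$ decisions. In contrast, the valid cut $y\ge\sum_ix_i+1$ is $\varepsilon$-active at all $2^n$ decisions for every $\varepsilon<1/2$.

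Thus the integrality of $x$ can change the answer completely, and a general result must account for the arithmetic of the columns. We will show that it suffices, in essence, to replace $|\theta a_i|$ by $\|\theta a_i\|$.

## 3. An unbiased rounding theorem for 0-1 systems

To extend Proposition 1, we must absorb the rounding error in $y$ with a *binary* vector $x$ whose mean is still $z$. In this section only, $A$ is an integer $m\times n$ matrix whose entries are bounded in absolute value by an integer $\Delta\ge1$. Given $z\in[0,1]^n$, put

$$w_i=\min\{z_i,1-z_i\},\qquad W(\theta)=\sum_iw_i\|\theta a_i\|,\qquad \Lambda=\lceil\log_2(2n\Delta)\rceil,$$

and consider the condition

$$W(\theta)\ge K\min\{1,\Delta|\theta|_1\}\qquad\forall\,\theta\in[-\tfrac12,\tfrac12]^m. \tag{7}$$

We will show that under (7), the subset sums of a sparse random set of columns fill a large box. Growing a set of subset sums until it is nearly translation invariant is an idea of Erdős and Heilbronn (1964); see Szemerédi and Vu (2006) for sharp results on subset sums, and Conlon et al. (2021) for randomized growth arguments. The following proposition connects this growth to (7). For a finite nonempty $B\subset\mathbb Z^m$, define

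$$f_B(u)=\frac{|(B+u)\setminus B|}{|B|},\qquad \eta(B)=\max\{f_B(u):u\in\mathbb Z^m,\ |u|_\infty\le m^2\Delta\}.$$

PROPOSITION 2. *If (7) holds with $K>0$, then for every finite nonempty $B\subset\mathbb Z^m$,*

$$\eta(B)\le\frac{\pi m^2}{K}\Big(\frac12+\Lambda\sum_iw_if_B(a_i)\Big). \tag{8}$$

*Proof.* Let $\mu$ be the probability measure on $[-\frac12,\frac12]^m$ with density $|\sum_{v\in B}\exp(2\pi\mathrm i\,\theta v)|^2/|B|$. Parseval's identity, applied to the difference of the indicators of $B+u$ and $B$, gives $f_B(u)=2\int\sin^2(\pi\theta u)\,d\mu$. Since $2\|\tau\|\le|\sin\pi\tau|\le\min\{1,\pi\|\tau\|\}$, we get

$$8\int\|\theta u\|^2d\mu\ \le\ f_B(u)\ \le\ 2\pi\int\|\theta u\|\,d\mu. \tag{9}$$

Next, every real $\tau$ satisfies

$$\|\tau\|\le2^{-\Lambda}+4\sum_{k=0}^{\Lambda-1}2^{-k}\|2^k\tau\|^2. \tag{10}$$

Indeed, if $\|\tau\|>2^{-\Lambda}$, then some $k$ in this range has $\frac14<2^k\|\tau\|\le\frac12$. For this $k$ we have $2^{-k}\|2^k\tau\|^2=2^k\|\tau\|^2>\|\tau\|/4$.

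The triangle inequality for symmetric differences gives $f_B(2^ku)\le2^kf_B(u)$. Integrating (10) with $\tau=\theta a_i$, and using the left side of (9), we therefore obtain

$$\int\|\theta a_i\|\,d\mu\le2^{-\Lambda}+\frac12\sum_{k=0}^{\Lambda-1}2^{-k}f_B(2^ka_i)\le2^{-\Lambda}+\frac\Lambda2f_B(a_i).$$

As $\sum_iw_i\le n/2$ and $2^\Lambda\ge2n$, it follows that $\int W\,d\mu\le\frac14+\frac\Lambda2\sum_iw_if_B(a_i)$. Finally, if $|u|_\infty\le m^2\Delta$, then

$$\|\theta u\|\le m^2\min\{1,\Delta|\theta|_1\}\le m^2W(\theta)/K.$$

The right side of (9) now yields (8). □

For $J\subseteq\{1,\dots,n\}$, let $\Sigma(J)=\{\sum_{i\in I}a_i:I\subseteq J\}$.

PROPOSITION 3. *Suppose that (7) holds with $K\ge2^{13}m^4\Lambda^2$, and let $\kappa_i\ge0$ satisfy $\sum_iw_i\kappa_i\le2m$. Then there exist $J\subseteq\{i:w_i>0\}$ and $\sigma\in\mathbb Z^m$ such that $\sum_{i\in J}\kappa_i\le1/16$ and*

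$$\sigma+v\in\Sigma(J)\qquad\text{for all }v\in\mathbb Z^m\text{ with }|v|_\infty\le m\Delta. \tag{11}$$

*Proof.* Let $\Phi(J)=\log_2|\Sigma(J)|$. Each coordinate of a subset sum lies in a fixed interval of length at most $n\Delta$, so $0\le\Phi\le m\Lambda$. We claim that, whether or not $i\in J$,

$$f_{\Sigma(J)}(a_i)\le\Phi(J\cup\{i\})-\Phi(J\setminus\{i\}). \tag{12}$$

Put $B=\Sigma(J\setminus\{i\})$ and $B'=B\cup(B+a_i)=\Sigma(J\cup\{i\})$. The right side of (12) equals $\log_2(1+f_B(a_i))$, which is at least $f_B(a_i)$. Moreover, $(B'+a_i)\setminus B'\subseteq(B+2a_i)\setminus(B+a_i)$, so that $f_{B'}(a_i)\le f_B(a_i)$. This proves (12) in both cases.

For $0\le\tau\le1$, let $J_\tau$ contain each $i$ independently with probability $\tau w_i$. Differentiating the multilinear expression for the expectation (Russo's formula) gives

$$\frac d{d\tau}\mathbb E\Phi(J_\tau)=\sum_iw_i\,\mathbb E\big[\Phi(J_\tau\cup\{i\})-\Phi(J_\tau\setminus\{i\})\big].$$

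By the mean value theorem, this derivative is at most $128m^2\Lambda$ at some $\tau\le1/(128m)$. For this $\tau$, (8) and (12) give

$$\mathbb E\,\eta(\Sigma(J_\tau))\le\frac{\pi m^2}K\Big(\frac12+128m^2\Lambda^2\Big)<\frac1{20}.$$

Now, independently for each $i$, place $i$ in $J_1$ with probability $\tau w_i$, in $J_2$ with probability $\tau w_i$, and otherwise in neither. These sets are disjoint, and each is distributed as $J_\tau$. Their union $J$ satisfies $\mathbb E\sum_{i\in J}\kappa_i\le4m\tau\le1/32$. By Markov's inequality, the three requirements

$$\sum_{i\in J}\kappa_i\le\tfrac1{16},\qquad\eta(\Sigma(J_1))\le\tfrac14,\qquad\eta(\Sigma(J_2))\le\tfrac14$$

fail with probabilities at most $\frac12$, $\frac15$ and $\frac15$. Fix an outcome for which all three hold.

Let $C$ be the set of integer points of $[-m^2\Delta,m^2\Delta]^m$. For $k=1,2$, averaging over $\Sigma(J_k)$ provides a point $\sigma_k$ such that $\sigma_k+u\in\Sigma(J_k)$ for at least three quarters of the $u\in C$. Given $v$ as in (11), the fraction of $u\in C$ with $v-u\notin C$ is at most $m^2\Delta/(2m^2\Delta+1)<\frac12$. Hence some $u$ satisfies both $\sigma_1+u\in\Sigma(J_1)$ and $\sigma_2+v-u\in\Sigma(J_2)$. Adding these gives (11) with $\sigma=\sigma_1+\sigma_2$. □

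THEOREM 1. *Suppose that (7) holds with $K\ge2^{13}m^4\Lambda^2$. Let $t$ be any random vector in $\mathbb Z^m$ with $\mathbb Et=Az$ and $|t-Az|_\infty\le K\Delta/4$. Then $t$ can be coupled with a random $x\in\{0,1\}^n$ such that $Ax=t$ and $\mathbb Ex=z$.*

*Conversely, if such a coupling exists for every random integer vector $t$ with mean $Az$ and $|t-Az|_\infty\le2\Delta$, then (7) holds with $K=1/12$.*

*Proof.* The attainable means of $x$ form the polytope

$$\sum_t\Pr(t)\operatorname{conv}\{x\in\{0,1\}^n:Ax=t\}.$$

By separation, it suffices to show that for every $\phi\in\mathbb R^n$ there are binary vectors $x(t)$ with $Ax(t)=t$ and $\mathbb E\,\phi x(t)\le\phi z$. As in Dyer and Frieze (1989), we will repair a rounded solution using columns of small reduced cost.

*Step 1.* Define $P$ and $h$ by (6). Since $h\ge W$ and $h$ is homogeneous, (7) gives $h(\theta)\ge K\Delta|\theta|_1$ for all $\theta$. Thus $P\supseteq[-K\Delta,K\Delta]^m$ is the unit ball of a norm $|\cdot|_P$, with dual norm $h$, and $|t-Az|_P\le\frac14$.

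Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals $\theta^1,\dots,\theta^m$ also have norm one. Consequently,

$$\sum_iw_i|a_i|_P\le\sum_iw_i\sum_j|\theta^ja_i|=\sum_jh(\theta^j)=m.$$

*Step 2.* Let $u^0$ solve $\min\{\phi u:Au=0,\ |u_i|\le w_i\ \forall i\}$. By linear programming duality, there is a vector $\lambda$ such that $\psi=\phi-\lambda A$ satisfies

$$\psi u^0=-\Gamma,\qquad\text{where }\Gamma=\sum_iw_i|\psi_i|.$$

Apply Proposition 3 with $\kappa_i=|a_i|_P+|\psi_i|/\Gamma$, omitting the second term if $\Gamma=0$. In either case, we obtain $J$ and $\sigma$ satisfying (11) and

$$\sum_{i\in J}|a_i|_P\le\tfrac1{16},\qquad\sum_{i\in J}|\psi_i|\le\tfrac1{16}\Gamma. \tag{13}$$

*Step 3.* Fix a value of $t$. Obtain $\xi^0$ from $z+u^0/2$ by replacing its coordinates in $J$ with binary values whose columns sum to $\sigma$. By (13),

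$$|t-A\xi^0|_P\le\tfrac5{16},\qquad\psi(\xi^0-z)\le-\tfrac7{16}\Gamma.$$

Since $|\theta a_i|\le h(\theta)|a_i|_P$, (13) also gives $\sum_{i\notin J}w_i|\theta a_i|\ge\frac{15}{16}h(\theta)$. Hence the zonotope formed by the columns outside $J$ contains $\frac{15}{16}P$. We can therefore find $u^1$, vanishing on $J$, with $|u^1_i|\le w_i/3$ and $Au^1=t-A\xi^0$. The point $\xi^1=\xi^0+u^1$ lies in $[0,1]^n$ and satisfies

$$A\xi^1=t,\qquad \psi(\xi^1-z)\le-\tfrac5{48}\Gamma.$$

*Step 4.* Take a vertex that minimizes $\psi\xi$ over $\{\xi\in[0,1]^n:A\xi=t,\ \xi_J=\xi^0_J\}$. It has at most $m$ fractional coordinates. Round each of them in a direction that does not increase $\psi\xi$, and call the result $\xi^2$. Then $v=t-A\xi^2$ is integral, with $|v|_\infty\le m\Delta$.

By (11), we can reset the coordinates in $J$ so that their columns sum to $\sigma+v$. The resulting binary vector $x(t)$ has $Ax(t)=t$ and, by (13),

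$$\psi(x(t)-z)\le\big(-\tfrac5{48}+\tfrac1{16}\big)\Gamma\le0.$$

Thus $\phi(x(t)-z)\le\lambda(t-Az)$. Taking expectations proves the first assertion.

For the converse, let $\bar x$ be a binary point nearest to $z$. Any coupling as in the theorem satisfies

$$\mathbb E\|\theta(t-A\bar x)\|\le\mathbb E\,d_\theta(x,\bar x)=W(\theta).$$

Take $t=t^0+\zeta u$, where $t^0$ is an unbiased rounding of $Az$, $\zeta$ is independent and uniform on $\{-1,0,1\}$, and $u$ is integral with $|u|_\infty\le\Delta$. The triangle inequality gives $W(\theta)\ge\|\theta u\|/3$.

Let $\theta\in[-\frac12,\frac12]^m$. As $u$ moves in unit steps from $0$ to $\Delta\operatorname{sign}(\theta)$, the number $\theta u$ rises from $0$ to $\Delta|\theta|_1$ in steps of at most $\frac12$. So some such $u$ has $\|\theta u\|\ge\min\{\frac14,\Delta|\theta|_1\}$, and this completes the proof. □

REMARK 2. Fourier inversion, as used by Kuperberg et al. (2017) and Borst, Dadush and Mikulincer (2023), bounds a characteristic function through the *squares* $\|\theta a_i\|^2$. A condition on the squares can be far more demanding than (7). For instance, $k$ columns with $\|\theta a_i\|\approx k/n$ contribute $k^3/n^2$ to the sum of squares, but $k^2/n$ to the sum of first powers. Theorem 1 shows that the first powers give the right condition, up to a factor $O(m^4\Lambda^2)$. A related comparison of one-row and multi-row cuts, for corner polyhedra with unbounded variables, appears in Averkov et al. (2018).

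## 4. Locality of arbitrary valid cuts

We return to the setting of Section 2, where $A$ is a real matrix with entries in $[-1,1]$ and the recourse has granularity $\rho$. For $0<\varepsilon\le1$, put

$$K=2^{13}m^4\big\lceil\log_2(24mn^2/\varepsilon)\big\rceil^2+4\rho. \tag{14}$$

We call $\{x\in\{0,1\}^n:d_\theta(x,\bar x)<r\}$ a *Gomory ball* of radius $r$. Its cardinality does not depend on the binary center $\bar x$. Define

$$N(r,T)=\max_{1\le|\theta|_1\le T}\Big|\Big\{x\in\{0,1\}^n:\sum_i\|\theta a_i\|x_i<r\Big\}\Big|,\qquad U=2N(4K,4K/\varepsilon). \tag{15}$$

The number $U$ depends only on $A$, $\rho$ and $\varepsilon$.

THEOREM 2. *Suppose that a valid cut is $\varepsilon$-active on a nonempty set $V$ with majority point $\bar x$. Then there is a vector $\theta$ with $1\le|\theta|_1\le4K/\varepsilon$ such that*

$$\frac1{|V|}\sum_{x\in V}d_\theta(x,\bar x)<2K. \tag{16}$$

*Consequently, $|V|\le U$, and $V$ is covered by at most $n$ Gomory balls of radius $4K$ with multipliers in this range. The same conclusions hold if the cut is valid only for $x$ in some face of the cube that contains $V$.*

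*Proof.* Take $(z,\bar y)$ and $w$ as in (5), so that the left side of (16) is $\sum_iw_i\|\theta a_i\|$. Let

$$\Delta=\lceil(2n+1)/\varepsilon\rceil\le4n/\varepsilon,$$

and let $\tilde A$, with columns $\tilde a_i$, be $\Delta A$ rounded down entrywise. Form $\hat A$ by appending to $\tilde A$ exactly $2n$ copies of each unit vector. Extend $z$ to $\hat z$ by giving the new coordinates the value $\frac12$. Then $\hat A\hat z=\tilde Az+ne$. Since $\hat A$ has at most $3mn$ columns, the value (14) of $K$ is large enough for Theorem 1.

Suppose that (7) holds for $\hat A$ and $\hat z$. Round $\bar y$ to a random $y\in Y$ as in the definition of granularity. Given $y$, let $t$ be an unbiased coordinatewise rounding of $\hat A\hat z-\Delta D(y-\bar y)$ to integers. Then

$$\mathbb Et=\hat A\hat z,\qquad |t-\hat A\hat z|_\infty\le\Delta\rho+1\le K\Delta/4.$$

Given $t$, draw a binary vector $\hat x$ according to Theorem 1, and let $x$ consist of its first $n$ coordinates. The appended columns contribute at most $2n$ to each row, and $\tilde Az\ge\Delta Az-ne$. Hence

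$$\Delta Ax\ \ge\ \tilde Ax\ \ge\ t-2ne\ \ge\ \Delta Az-\Delta D(y-\bar y)-(2n+1)e.$$

It follows that $Ax+Dy\ge Az+D\bar y-\varepsilon e\ge b$, so $(x,y)\in F$. Also, because $\mathbb Ex=z$, the point $x$ lies in every face of the cube that contains $V$. Therefore $(x,y)$ satisfies the cut, and so does its mean $(z,\bar y)$. This contradicts (4).

Hence (7) fails. That is, some nonzero $\tilde\theta\in[-\frac12,\frac12]^m$ satisfies

$$\sum_iw_i\|\tilde\theta\tilde a_i\|+n|\tilde\theta|_1<K\min\{1,\Delta|\tilde\theta|_1\}.$$

Put $\theta=\Delta\tilde\theta$. Since $|\theta a_i-\tilde\theta\tilde a_i|\le|\tilde\theta|_1$ and $\sum_iw_i\le n/2$, we get

$$\sum_iw_i\|\theta a_i\|<K\min\{1,|\theta|_1\},\qquad|\theta|_1<K\Delta/n\le4K/\varepsilon.$$

If $|\theta|_1\ge1$, this proves (16). Otherwise, replace $\theta$ by $k\theta$, where $k=\lceil1/|\theta|_1\rceil$. Then $1\le|k\theta|_1<2$, and (16) follows from $\|k\tau\|\le k\|\tau\|$.

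By Markov's inequality, more than half of $V$ lies in a Gomory ball of radius $4K$, which gives $|V|\le U$. Applying the same conclusion repeatedly to the uncovered points exhausts $V$ in at most $n$ steps. □

The next result shows that Gomory balls are the correct description for every technology matrix.

PROPOSITION 4. *Let $A$ be arbitrary, let $\bar x$ be binary, and let $1\le|\theta|_1\le1/(4\varepsilon)$. There is a recourse problem of granularity one, with a single bounded integer variable, for which some valid cut is $\varepsilon$-active at every binary $x$ with $d_\theta(x,\bar x)<1/4$.*

*Proof.* Let $g=\operatorname{sign}(\theta)/|\theta|_1$, viewed as a column, so that $\theta g=1$ and $|g|_\infty\le1$. Take the linking rows $Ax-y\ge0$, with

$$Y=\{A\bar x+(k+\tfrac12)g+v:\ k\in\mathbb Z,\ |k|\le k_0,\ \theta v=0,\ |v|_\infty\le k_0\}.$$

Choose the integer $k_0$ so large that $\operatorname{conv}Y$ contains $Ax-\varepsilon e$ for every binary $x$. Rounding $k$ shows that the granularity is one. On $F$ we have

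$$\tfrac12=\|\theta(y-A\bar x)\|\le d_\theta(x,\bar x)+\sum_j|\theta_j|(Ax-y)_j.$$

This is a linear cut, because $|x_i-\bar x_i|$ is either $x_i$ or $1-x_i$. If $d_\theta(x,\bar x)<\frac14$, it is violated by $y=Ax-\varepsilon e$. □

For $\rho\ge1$ and $\varepsilon\le\frac14$, the largest number of decisions at which one cut can be $\varepsilon$-active, over all recourse problems of granularity $\rho$, therefore lies between

$$N\Big(\frac14,\frac1{4\varepsilon}\Big)\qquad\text{and}\qquad2N\Big(4K,\frac{4K}\varepsilon\Big).$$

The corresponding arguments of $N$ differ by the factor $16K$. A cut can thus be re-used widely only if some aggregation of the linking rows has nearly integral coefficients on many first-stage variables, as in Example 1.

REMARK 3. For integer data, no tolerance is needed. Suppose that $A$, $b$, and $Dy$ for $y\in Y$ are integral, that the entries of $A$ are bounded by $\Delta$, and that the granularity is $\rho\Delta$. Let $K=2^{13}m^4\Lambda^2+4\rho$, and let a valid cut be $0$-active on $V$. If (7) held, we could apply Theorem 1 to $t=t^0-Dy$, where $t^0\ge b$ is an unbiased rounding of $Az+D\bar y$, and conclude that $(z,\bar y)\in\operatorname{conv}F$. Hence the average in (16) is less than $K\min\{1,\Delta|\theta|_1\}$ for some *nonzero* $\theta\in[-\frac12,\frac12]^m$.

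### 4.1. SPECIALIZATION TO RANDOM TECHNOLOGY MATRICES

We now evaluate $U$ for random or randomly perturbed data. The counting argument follows the treatment of random knapsacks in Borst, Dadush, Huiberts and Tiwari (2023).

PROPOSITION 5. *Suppose that the entries of $A$ are independent, each with a density on $[-1,1]$ that is bounded by $\gamma$. Then*

$$\mathbb E\,U\le\exp\big(O(\sqrt{\gamma mnK})\big),$$

*where the implied constant is absolute.*

*Proof.* Let $T=4K/\varepsilon$ and $r=4K+1$. Round a multiplier in (15) away from zero to the grid $(mn)^{-1}\mathbb Z^m$. This preserves $|\theta|_1\ge1$ and changes $d_\theta$ by at most one. It therefore suffices to sum the sizes of the balls of radius $r$ over at most $(2mn(T+1)+1)^m$ grid points. By (14), this number of points is $\exp(O(\sqrt K))$.

Fix such a point $\theta$, and choose $j$ with $|\theta_j|\ge1/m$. Conditional on the other entries of its column, $\theta a_i$ has density at most $\gamma/|\theta_j|$ on an interval of length $2|\theta_j|$. Its density modulo one is thus at most $(2|\theta_j|+1)\gamma/|\theta_j|\le3m\gamma$. For any $\lambda>0$, the expected size of the ball is at most

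$$\exp(\lambda r)\prod_i\big(1+\mathbb E\exp(-\lambda\|\theta a_i\|)\big)\le\exp(\lambda r+6\gamma mn/\lambda).$$

Taking $\lambda=\sqrt{6\gamma mn/r}$, and noting that $\gamma\ge\frac12$, completes the proof. □

REMARK 4. For fixed $m$, $\rho$ and $\gamma$, and $\varepsilon\ge n^{-O(1)}$, Markov's inequality gives $U\le2^{O(\sqrt n\log n)}$ with probability at least $1-2^{-\sqrt n}$. This one event covers all recourse problems of granularity $\rho$, including those chosen after $A$ is known.

The square root cannot be improved. For entries uniform on $[0,1]$, with probability tending to one there are $\lceil\sqrt n/4\rceil$ columns whose first entries are each below $1/(3\sqrt n)$, and so total less than $\frac18$. Proposition 4, with $\theta$ the first unit vector and $\varepsilon\le\frac14$, then gives a cut that is $\varepsilon$-active at $2^{\sqrt n/4}$ or more decisions.

## 5. Consequences for Benders' decomposition

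We first compare the work of convexifying many subproblems jointly with that of convexifying them one at a time. A *derivation* from a convex set is a sequence of inequalities with the following property: each one holds on both sides of some split disjunction on the integer variables, applied to that set together with the preceding inequalities. This includes lift-and-project and Gomory cuts of any rank. For binary $x$, let $\ell(x)$ be the length of a shortest derivation that establishes $dy\ge Q(x)$ from the single tightened subproblem

$$\{y\in\operatorname{conv}Y:\ Dy\ge b+\varepsilon e-Ax\}. \tag{17}$$

PROPOSITION 6. *Suppose that a derivation from $R$ of length $k$ makes the relaxed subproblem value equal to $Q(x)$ at every $x$ in a set $V\subseteq\{0,1\}^n$. Then*

$$k\ge\frac1U\sum_{x\in V}\ell(x).$$

*Proof.* Fix $x\in V$. Substituting $x$ in the cuts and disjunctions gives a derivation from (17) that establishes $dy\ge Q(x)$. A cut that is not $\varepsilon$-active at $x$ holds throughout (17), and so can be deleted. Hence at least $\ell(x)$ cuts are $\varepsilon$-active at $x$. All $k$ cuts are valid, so by Theorem 2 each is counted for at most $U$ points. □

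The same proof applies to disjunctions that enumerate batches of binary variables of bounded size. Thus, up to the tolerance $\varepsilon$, re-use saves at most a factor $U$, however hard the individual subproblems are.

We now turn to Problem (1). Let $U$ be the largest of the numbers (15) over the scenarios. Let $\bar Q_s^\varepsilon(x)$ be the minimum of $d^sy$ over (17) for scenario $s$, and let $\bar Q_s=\bar Q^0_s$. Assume that

$$\bar Q_s^\varepsilon(x)\le\bar Q_s(x)+L\varepsilon\qquad\text{for all }s\text{ and all binary }x\in X. \tag{18}$$

This holds, for example, if the linking rows contain a common artificial variable of unit cost $L$ whose upper bound is not restrictive.

Consider any collection of linear cuts, each belonging to one scenario and valid for it on the cube or on a specified face. Let $\hat Q_s(x)$ be the value of the base relaxation at $x$, augmented by those cuts of scenario $s$ whose faces contain $x$. The collection *certifies* a bound $\nu'$ if

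$$cx+\sum_sp_s\hat Q_s(x)\ge\nu'\qquad\text{for all binary }x\in X.$$

This model admits subproblem cuts, scenario-wise optimality cuts of any origin, and local cuts in a tree that branches on first-stage variables. It charges nothing for ordinary Benders' cuts obtained from these relaxations, or for solving the master program exactly.

PROPOSITION 7. *Assume (18), let $\nu$ be the optimal value of (1), and for $\delta\ge0$ define*

$$X_\delta=\Big\{x\in X\cap\{0,1\}^n:cx+\sum_sp_s\bar Q_s(x)<\nu-\delta\Big\}.$$

*If $k$ cuts certify $\nu-\delta$, then $k\ge|X_{\delta+L\varepsilon}|/U$. Consequently, the integer L-shaped method, with the base relaxations included in an exactly solved master program, reaches the lower bound $\nu-\delta-L\varepsilon$ after evaluating at most $kU$ first-stage decisions.*

*Proof.* Let $x\in X_{\delta+L\varepsilon}$. If no cut applicable at $x$ were $\varepsilon$-active there, we would have $\hat Q_s(x)\le\bar Q_s^\varepsilon(x)$ for every $s$. By (18), the certified value at $x$ would then be below $\nu-\delta$. Hence the active sets of the $k$ cuts cover $X_{\delta+L\varepsilon}$, and Theorem 2 gives the first assertion.

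As long as the master value in the integer L-shaped method is below $\nu-\delta-L\varepsilon$, its solution belongs to $X_{\delta+L\varepsilon}$. Once evaluated, a decision has master value at least $\nu$, and so does not recur during this phase. □

EXAMPLE 2. A carrier selects among $n$ orders, where order $i$ has volume and revenue $q_i\in[0,1]$. An extra volume $\omega$, equal to $0$ or $\frac12$ with equal probability, is then revealed. Trucks of unit capacity are hired at unit cost, so the subproblem is

$$\min\Big\{\sum_{j=1}^{n+2}y_j:\ -qx+\sum_{j=1}^{n+2}y_j\ge\omega,\ y\text{ binary}\Big\}.$$

Here $m=\rho=L=1$. The base relaxation has total value $\frac14$ at every $x$, whereas the true objective is

$$-qx+\tfrac12\big(\lceil qx\rceil+\lceil qx+\tfrac12\rceil\big)=\tfrac12+\tfrac12\big(\lceil2qx\rceil-2qx\big).$$

Thus $\nu=\frac12$. With $\delta=\frac18$ and $\varepsilon=\frac1{16}$, the set $X_{\delta+L\varepsilon}$ is the whole cube. Let the $q_i$ be independent and uniform. By Propositions 5 and 7, with high probability every collection of scenario-wise linear cuts that closes even half of the gap contains

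$$2^{\,n-O(\sqrt n\log n)}$$

or more cuts.

This bound is nearly exact. As in Remark 4, with high probability there is a set $I$ of $\lceil\sqrt n/4\rceil$ orders with total volume below $\frac18$. For each fixing of the other variables, with volume $t$, use the two local cuts $\sum_jy_j\ge\lceil t+\omega\rceil$. These certify $\frac38$, and there are at most $2^{n+1-\sqrt n/4}$ of them.

## 6. Summary and conclusions

In this paper, we have described where a linear cut for a discrete subproblem can be re-used. When the linking rows are few and the recourse has bounded granularity, every valid cut of non-negligible depth is confined to a few Gomory balls of polylogarithmic radius. Conversely, such balls of constant radius are attained by suitable recourse problems. The size of the balls bounds the saving from re-use and, up to a small tolerance, the advantage of any scenario-wise linear cuts over the integer L-shaped method. For a fixed number of uniformly random linking rows, bounded granularity $\rho\ge1$, and inverse polynomial depth, the greatest reach of one cut is with high probability between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$ decisions.

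The hypotheses also indicate where larger gains must be sought. Our bounds do not restrict methods that branch on $Ax$ (Ahmed et al., 2004), use nonlinear cuts (Ahmed et al., 2022), combine information across scenarios (van der Laan and Romeijnders, 2024), or exploit the constraints $x\in X$. They are also uninformative for models, such as facility location, that have one linking row per first-stage variable. Finding the best powers of $m$ and of the logarithm in Theorem 1 remains open.
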